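# A cube-root bound in the dimension for an SQP method for monotone variational inequalities with quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential quadratic programming (SQP) methods handle nonlinear constraints by solving a sequence of problems in which those constraints are linearized. We ask how long this sequence must be for a feasible variational inequality in $n$ variables with a continuous monotone mapping, a compact convex ground set and $m$ convex quadratic constraints. We assume neither strict monotonicity nor a constraint qualification.

We give a method that reaches accuracy $\varepsilon$ after $O(\min\{m,n\}^{1/3}\log^{8/3}(2m)\log(2mC/\varepsilon))$ subproblems, where $C$ bounds the data on the ground set. For given $n$, the number of constraints thus enters only logarithmically. Each subproblem keeps the mapping and the ground set, and contains the linearized constraints in elastic form. For a convex quadratic objective on a polytope, it is a convex quadratic program. We also show that the exponent $1/3$ is optimal, already for $n=3m$, among deterministic methods that access the ground set only through subproblems with linearized constraints. The bounds count subproblems, not arithmetic operations.

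**Keywords:** Variational inequalities, sequential quadratic programming, gap function, iteration complexity, anchoring.

## 1 Introduction

We study the variational inequality problem

$$F(x^*)+N_{X\cap G}(x^*)\ni 0. \tag{1}$$

Here $X\subset\mathbb R^n$ is compact and convex, $F:X\to\mathbb R^n$ is continuous and monotone, $N_S$ is the normal cone mapping of $S$, and $G:=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$. Each $g_i$ is a convex quadratic function with Hessian $Q_i\ne0$; linear constraints are included in $X$. We assume $X\cap G\neq\emptyset$. Lagrange multipliers need not exist.

A point $x\in X$ is an *$\varepsilon$-solution* if

$$\max_i g_i(x)\le\varepsilon,\qquad F(x)^{\mathrm T}(x-\xi)\le\varepsilon\quad\forall\xi\in X\cap G. \tag{2}$$

We are given a point $x^0\in X$ and a number $C>0$ such that $|g_i(x)|\le C$ and $|F(x)^{\mathrm T}(x-\xi)|\le C$ for all $i$ and all $x,\xi\in X$.

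Write $H(p):=\sum_ip_iQ_i$. The subproblems that we count have the form

$$\alpha F(y)+b+H(p)y+\nabla g(z)^{\mathrm T}\partial\varphi\big(g(z)+\nabla g(z)(y-z)\big)+N_X(y)\ni0, \tag{3}$$

where $z$ is the point of linearization, $p\ge0$ is a multiplier estimate, $b\in\mathbb R^n$, $\alpha>0$, and $\varphi$ is convex. For affine $F$, the classical SQP subproblem is the case where $\alpha=1$, $b=-H(p)z$, and $\varphi$ is the indicator function of $\mathbb R^m_-$. A finite $\varphi$ makes the linearized constraints elastic, as in the S$\ell_1$QP method [Fle87]. Our method uses a separable, piecewise quadratic $\varphi$ with $O(\log 2m)$ pieces per constraint.

Taji and Fukushima [TaF95, TaF96] obtained convergent SQP methods for variational inequalities under strong monotonicity or a positive definite Jacobian, with a penalty parameter exceeding the multiplier estimates. Patriksson [Pat] sought to remove both requirements. He proposed to scale the regularizing term of a gap function by $1/\alpha$ and to increase $\alpha$ through null steps. Behind this proposal lies a quantitative question: when $F$ is merely monotone and nothing is known about the multipliers, how many linearizations does it take to solve (1)?

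Recent first-order methods [BDK23, ZHM24, WLO26] cover general smooth convex constraints, with bounds that are powers of $1/\varepsilon$. Interior point methods need $O(\sqrt m)$ Newton steps per digit of accuracy for quadratic constraints and suitable mappings [NeN94]. The volumetric barrier lowers the dependence on $m$ [Ans04], and Lee and Sidford [LeS19] obtained $\sqrt n$, up to logarithms, for linear programs. Cube-root bounds are known for maximum flow and $\ell_\infty$ regression with polynomial dependence on $1/\varepsilon$ [CKM11, CMMP13, JLS22], and for problems with M-matrix structure [Vla25]. The steps in all these second-order methods are linear systems, which are cheaper than (3). At the other extreme, one can approximate $G$ by a single lifted polyhedron, using about $\sum_i\operatorname{rank}Q_i$ new variables per digit [BeN01].

Our bound is expressed through

$$\nu:=\min\Big\{\operatorname{rank}\sum_iQ_i,\ \ \dim\operatorname{span}\{Q_1,\dots,Q_m\}\Big\}\le\min\{m,n\}. \tag{4}$$

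Theorem 4.7 shows that, for $0<\varepsilon\le C$, an $\varepsilon$-solution is found after

$$O\big(\nu^{1/3}\log^{8/3}(2m)\,\log(2mC/\varepsilon)\big) \tag{5}$$

subproblems, with an absolute implied constant. Theorem 5.1 shows that order $\min\{m,n\}^{1/3}$ subproblems are necessary for deterministic methods that learn about $X$ only through (3).

The method combines two devices.

The first is a multiplier update of exponential type (cf. [TsB93]). It measures each slack against the curvature of its constraint, relative to the current matrix $H(\lambda)$. This replaces $m$ by $\nu$. The scales play the role that leverage scores have in [LeS19, JLS22].

The second is an anchored proximal iteration [Hal67, Dia20], which supplies the cube root without an objective function. The idea of paying for inner iterations with the quantity dissipated by an anchored iteration appears in [ZWZ26]; see also [CZW26, ZCP26, JiY26]. Those papers treat higher-order methods with bounds that are powers of $1/\varepsilon$. Here the dissipated quantity controls the change in the Hessian of the Lagrangean, and this suffices for linear convergence of the SQP steps.

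Section 2 introduces the merit function and the scaling. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 contains the lower bound, and Section 6 two applications. We close with some remarks.

## 2 A merit function and a scaling of the constraints

For $x\in X$, $\lambda\ge0$ and $\alpha>0$, let

$$\psi_\alpha(x,\lambda):=\max_{\xi\in X}\ \big\{\alpha F(x)^{\mathrm T}(x-\xi)+\lambda^{\mathrm T}[g(x)-g(\xi)]\big\}. \tag{6}$$

This is the regularized gap function [Fuk92] of the mapping $\alpha F+\nabla g^{\mathrm T}\lambda$ on $X$, with regularizing matrix $H(\lambda)$. For $\lambda_i>0$, define the *scale* of constraint $i$ as

$$e_i(\lambda):=\min\{t\mid Q_i\preceq tH(\lambda)\}\in(0,1/\lambda_i].$$

**Proposition 2.1** (A bound on the scales). *For every $\lambda\ge0$, $\sum_{i:\lambda_i>0}\lambda_ie_i(\lambda)\le\nu$.*

*Proof.* Discard the indices with $\lambda_i=0$, and write $H=H(\lambda)$. We have $e_i\le\operatorname{tr}(H^\dagger Q_i)$, where $H^\dagger$ is the pseudoinverse. Hence the sum is at most $\operatorname{rank}H$.

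Next choose $d_i$ with $d_i^{\mathrm T}Hd_i=1$ and $d_i^{\mathrm T}Q_id_i=e_i$. The matrix with entries $\lambda_jd_i^{\mathrm T}Q_jd_i$ is stochastic, so its eigenvalues have modulus at most one. Its trace, $\sum_i\lambda_ie_i$, is therefore at most its rank. That rank is at most the dimension of the span of the $Q_j$. □

We fix the constants

$$k:=\lceil\log_2m\rceil+7,\qquad\tau:=\frac1{9k},\qquad\Gamma:=\frac{15\nu}{\tau},\qquad\Lambda:=4^{k-1},\qquad\eta:=\Lambda^{-2}.$$

Since $2^k\ge128m$ and $2^k\ge18k$, we have $\Lambda\ge576mk\ge4(\Gamma+1)$.

Let $c(t):=2^{2k-t}$. Let $\chi$ be the continuous function that equals $c$ at $2,3,\dots,3k$, vanishes at $3k+1$, is affine between consecutive integers, and is constant on each side of $[2,3k+1]$. Thus $\chi$ is nonincreasing, $\chi(t)=\Lambda$ for $t\le2$, and $\chi\ge c$ on $[2,3k]$.

**Lemma 2.2** (Properties of $\chi$). *For all real $s$ and $t$,*

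$$\chi(t)(t-s)\le c(s), \tag{7}$$

$$\chi(s)\le2\chi(t)+[\chi(s)-\chi(t)](t-s)+2^{1-k}. \tag{8}$$

*Proof.* On $[0,1]$ we have $(1-u/2)2^u\le(1-u/2)(1+u)\le9/8$, so $\chi\le\frac98c$ everywhere. Since $u2^{-u}\le8/9$ for all $u$, (7) follows.

The middle term in (8) is nonnegative. If $t\ge s+1$, it is at least $\chi(s)-\chi(t)$. If $t<s+1$ and $s\le3k-1$, then $\chi(s)\le2\chi(s+1)\le2\chi(t)$. If $s>3k-1$, then $\chi(s)\le2^{1-k}$. □

**Definition 2.3** (Centred iterates). A triple $(x,\lambda,\alpha)$ with $x\in X$, $\lambda>0$ and $\alpha>0$ is *centred* if, with $v_i^0:=-g_i(x)/e_i(\lambda)$,

$$\psi_\alpha(x,\lambda)\le\nu, \tag{9a}$$

$$-\lambda^{\mathrm T}g(x)\le14\nu/\tau^2, \tag{9b}$$

$$\min_iv_i^0\ge1,\qquad\sum_ic\big((1-\tau)v_i^0\big)\le4\nu. \tag{9c}$$

**Proposition 2.4** (Accuracy of a centred iterate). *If $(x,\lambda,\alpha)$ is centred, then $g(x)<0$, and $F(x)^{\mathrm T}(x-\xi)\le15\nu/(\tau^2\alpha)$ for all $\xi\in X\cap G$.*

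*Proof.* The first claim follows from (9c). For the second, (6) gives $\alpha F(x)^{\mathrm T}(x-\xi)\le\psi_\alpha(x,\lambda)-\lambda^{\mathrm T}g(x)$. □

It therefore suffices to increase $\alpha$ geometrically while keeping the iterates centred.

## 3 An anchored SQP algorithm

We describe one *major iteration*, starting from a centred triple $(x,\lambda,\alpha)$. Write $e_i:=e_i(\lambda)$ and

$$P:=H(\lambda),\qquad M(\mu):=\sum_i\frac{\mu_i}{e_i}Q_i.$$

In Sections 3 and 4 we use the notation $\langle d,d'\rangle:=d^{\mathrm T}Pd'$, $\|d\|^2:=d^{\mathrm T}Pd$ and $\|d\|_B^2:=d^{\mathrm T}Bd$. The matrices may be singular. By the definition of the scales,

$$Q_i/e_i\preceq P,\qquad M(\mu)\preceq\Big(\sum_i\mu_i\Big)P\quad\text{for }\mu\ge0. \tag{10}$$

The scaled slacks are $v_i(y):=-g_i(y)/e_i$. Their linearizations at $z$ are

$$\ell_i(y;z):=v_i(z)+\nabla v_i(z)^{\mathrm T}(y-z)=v_i(y)+q_i(y-z),\qquad q_i(d):=\frac{d^{\mathrm T}Q_id}{2e_i}.$$

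The major iteration takes $K:=\lceil3(\Gamma^2/\nu)^{1/3}\rceil$ proximal steps, with parameters

$$\theta_j:=\frac3{j+3},\qquad A_j:=\frac{(j+3)(j+4)(j+5)}{6\Gamma},\qquad h_j:=2\theta_jA_j=\frac{(j+4)(j+5)}{\Gamma}.$$

Note that $A_{j+1}=(1+\theta_j)A_j$. Also $K+2\le\Gamma\le\Lambda$, so $3\eta\le\theta_j^2$ for $j<K$.

Given the current point $y^j$, put

$$\hat y^j:=(1-\theta_j)y^j+\theta_jx,\qquad S_j(y):=\alpha F(y)+(1-\tau)\nabla g(y)^{\mathrm T}\lambda+P(y-\hat y^j)/h_j.$$

Step $j$ approximates a point $\bar y\in X$ satisfying

$$\Big[S_j(\bar y)+\sum_i\chi(v_i(\bar y))\frac{\nabla g_i(\bar y)}{e_i}\Big]^{\mathrm T}(\bar y-\xi)\le0\qquad\forall\xi\in X. \tag{11}$$

It does so through subproblems of the following form. Given $z\in X$ and $B\succeq0$, find $y\in X$ such that

$$\Big[S_j(y)+B(y-z)+\sum_i\chi(\ell_i(y;z))\frac{\nabla g_i(z)}{e_i}\Big]^{\mathrm T}(y-\xi)\le\Lambda^{-10}\qquad\forall\xi\in X. \tag{12}$$

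Both problems have solutions, since their mappings are continuous and $X$ is compact and convex.

**Table 1: A major iteration**

---

0. (*Initialization*) Set $y^0:=x$, $\mu^0:=0$ and $j:=0$.
1. (*Anchoring*) Form $\hat y^j$, and set $r:=0$.
2. (*A round of SQP steps*) Set $\sigma:=2^r(1+1/h_j)$, $B:=4M(\mu^j)+\sigma P$ and $z:=y^j$. Repeat the following at most $2^{r+9}k$ times: solve (12); if $\|y-z\|^2\le\Lambda^{-7}$, go to Step 4; otherwise set $z:=y$.
3. (*Null step*) Set $r:=r+1$, and go to Step 2.
4. (*Acceptance*) Set $y^{j+1}:=y$, $\ell^{j+1}:=\ell(y;z)$, $\mu_i^{j+1}:=\chi(\ell_i^{j+1})$ and $w^{j+1}:=(\hat y^j-y)/h_j$. Set $j:=j+1$. If $j<K$, go to Step 1.
5. (*Rescaling*) Return
$$x^+:=y^K,\qquad\lambda_i^+:=(1+\tau/2)\big[(1-\tau)\lambda_i+\mu_i^K/e_i\big],\qquad\alpha^+:=(1+\tau/2)\alpha.$$

---

**Remark 3.1** (The form of the subproblem). Problem (12) is an instance of (3), solved to a tolerance. Indeed, $(1-\tau+1/h_j)P+B=H(p)$ for some $p\ge0$. The sum in (12) is the gradient, in $y$, of a separable convex piecewise quadratic function of the linearized constraints. With one elastic variable for each piece, the subproblem has $m$ linearized constraints and $O(m\log 2m)$ elastic variables subject to simple bounds.

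## 4 Convergence analysis

We first record the information carried by an accepted point.

**Definition 4.1** (Admissible triples). For $(y,w,\ell)\in X\times\mathbb R^n\times\mathbb R^m$, put $\mu_i:=\chi(\ell_i)$ and $\lambda_i':=(1-\tau)\lambda_i+\mu_i/e_i$. The triple is *admissible* if $0\le\ell_i-v_i(y)\le\Lambda^{-4}$ for all $i$, and

$$\alpha F(y)^{\mathrm T}(y-\xi)+\lambda'^{\mathrm T}[g(y)-g(\xi)]+\tfrac14\|y-\xi\|^2\le\langle w,y-\xi\rangle+\eta\qquad\forall\xi\in X. \tag{13}$$

**Lemma 4.2** (Accepted points are admissible). *Suppose that $y$ solves (12), $B\preceq2\Lambda P$, and $\|y-z\|^2\le\Lambda^{-7}$. Then $(y,(\hat y^j-y)/h_j,\ell(y;z))$ is admissible. So is $(\bar y,(\hat y^j-\bar y)/h_j,v(\bar y))$ for any solution $\bar y$ of (11).*

*Proof.* The bracket in (12) equals

$$\alpha F(y)+\nabla g(y)^{\mathrm T}\lambda'+[B-M(\mu)](y-z)-Pw.$$

Since $H(\lambda')\succeq(1-\tau)P$,

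$$\lambda'^{\mathrm T}\nabla g(y)(y-\xi)\ge\lambda'^{\mathrm T}[g(y)-g(\xi)]+\tfrac38\|y-\xi\|^2.$$

By (10), $-\Lambda^2P\preceq B-M(\mu)\preceq\Lambda^2P$. Hence

$$\big|(y-z)^{\mathrm T}[B-M(\mu)](y-\xi)\big|\le2\Lambda^4\|y-z\|^2+\tfrac18\|y-\xi\|^2.$$

As $2\Lambda^{-3}+\Lambda^{-10}\le\eta$, (13) follows. Moreover, $0\le q_i(y-z)\le\frac12\|y-z\|^2\le\Lambda^{-4}$. The last assertion is the case $y=z=\bar y$, $B=0$. □

For $\ell,\tilde\ell\in\mathbb R^m$, define

$$J(\ell,\tilde\ell):=\sum_i[\chi(\ell_i)-\chi(\tilde\ell_i)](\tilde\ell_i-\ell_i).$$

This quantity is symmetric, and each of its terms is nonnegative.

**Lemma 4.3** (Basic inequalities). *Admissible triples $(y,w,\ell)$ and $(\tilde y,\tilde w,\tilde\ell)$ satisfy*

$$J(\ell,\tilde\ell)+\tfrac12\|y-\tilde y\|^2\le\langle w-\tilde w,y-\tilde y\rangle+3\eta, \tag{14}$$

$$M(\mu)\preceq2M(\tilde\mu)+\big[J(\ell,\tilde\ell)+\tfrac14\big]P, \tag{15}$$

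$$\langle w,y-x\rangle\ge\sum_i\mu_i-\Gamma. \tag{16}$$

*Proof.* Add (13) for the two triples, testing each at the other point. The terms in $F$ have a nonnegative sum. The terms in $g$ sum to

$$(\mu-\tilde\mu)^{\mathrm T}[v(\tilde y)-v(y)]\ge J(\ell,\tilde\ell)-m\Lambda\cdot\Lambda^{-4}.$$

This proves (14). For (15), multiply (8) by $Q_i/e_i$, use (10), and sum over $i$.

For (16), add (13) at $\xi=x$ to the inequality (9a) tested at $\xi=y$. By monotonicity,

$$\begin{aligned}
\langle w,y-x\rangle+\eta+\nu&\ge(\lambda'-\lambda)^{\mathrm T}[g(y)-g(x)]\\
&\ge\sum_i\mu_i+\sum_i\mu_i(v_i^0-1-\ell_i)+\tau\sum_i\lambda_ie_iv_i(y)-\frac{14\nu}\tau,
\end{aligned}$$

where we used $v_i(y)\le\ell_i$ and (9b).

Let $a:=\max\{0,-\ell_1,\dots,-\ell_m\}$. By Proposition 2.1, the third term on the last line is at least $-\nu(a+\eta)$. If $a>0$, an index attaining it contributes at least $\Lambda a\ge\nu a$ to the second sum. By (7), every other index contributes at least $-c(v_i^0-1)=-2c(v_i^0)$. By (9c), these contributions total at least $-8\nu$. Therefore

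$$\langle w,y-x\rangle\ge\sum_i\mu_i-14\nu/\tau-10\nu\ge\sum_i\mu_i-\Gamma.\qquad\square$$

For $j\ge1$, put $V_j:=\langle w^j,y^j-x\rangle+A_j\|w^j\|^2$.

**Lemma 4.4** (Anchoring). *Let $j<K$, and suppose that the triples accepted before step $j$ are admissible. Let $(y,w,\ell)$ be admissible with $y=\hat y^j-h_jw$, and put $V:=\langle w,y-x\rangle+A_{j+1}\|w\|^2$. Then*

$$-\Gamma\le V\le1,\qquad\sum_i\mu_i+A_{j+1}\|w\|^2\le\Gamma+1,\qquad\|y-y^j\|^2\le2\Lambda. \tag{17}$$

*If $j\ge1$, then also*

$$J(\ell,\ell^j)\le\theta_j(V_j-V)+5\Gamma\theta_j^2. \tag{18}$$

*Proof.* By (16), $V\ge\sum_i\mu_i+A_{j+1}\|w\|^2-\Gamma$. The first two assertions of (17) thus follow once $V\le1$ is known. We use induction on $j$.

For $j=0$ we have $\hat y^0=x$ and $A_1=h_0$. Hence $V=0$, and $\|y-x\|^2=-h_0\langle w,y-x\rangle\le h_0\Gamma=20$.

Let $j\ge1$, and write $\theta=\theta_j\le3/4$ and $A=A_j$. The step can be written in two ways:

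$$y-y^j=-\theta(y^j-x+2Aw)=-\frac\theta{1-\theta}(y-x+2Aw).$$

Pair the first expression with $w^j$ and the second with $w$. Using $2\langle w^j,w\rangle\le\|w^j\|^2+\|w\|^2$ and $A_{j+1}=(1+\theta)A$, we obtain

$$\langle w-w^j,y-y^j\rangle\le\theta V_j-\frac\theta{1-\theta}V.$$

By (14) and $3\eta\le\theta^2$,

$$0\le J(\ell,\ell^j)+\tfrac12\|y-y^j\|^2\le\theta V_j+\theta^2-\frac\theta{1-\theta}V. \tag{19}$$

Since $V_j\le1$, this gives $V\le(1-\theta)(1+\theta)\le1$. Since $V\ge-\Gamma$, the right-hand side of (19) is at most $2+3\Gamma\le\Lambda$. It is also at most $\theta(V_j-V)+(1+4\Gamma)\theta^2$. □

**Proposition 4.5** (The cost of a major iteration). *The algorithm of Table 1 terminates after $O(kK)$ subproblems, and all accepted triples are admissible.*

*Proof.* Suppose that the triples accepted before step $j$ are admissible. Let $\bar y$ solve (11), and put $\bar\mu_i:=\chi(v_i(\bar y))$. By Lemma 4.2, Lemma 4.4 applies to $\bar y$.

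(*A sufficient condition for success.*) We claim that a round with $\sigma\le2(\Gamma+1)$ ends in acceptance if

$$M(\bar\mu)\preceq4M(\mu^j)+\sigma P,\qquad M(\mu^j)\preceq4M(\bar\mu)+\sigma P. \tag{20}$$

Let $y$ solve (12), and write $\ell=\ell(y;z)$ and $\mu_i=\chi(\ell_i)$. Since $g_i$ is quadratic,

$$\begin{aligned}
\nabla g_i(z)^{\mathrm T}(y-\bar y)/e_i&=v_i(\bar y)-\ell_i+q_i(z-\bar y),\\
\nabla g_i(\bar y)^{\mathrm T}(y-\bar y)/e_i&=v_i(\bar y)-\ell_i+q_i(y-z)-q_i(y-\bar y).
\end{aligned}$$

We also have

$$2[S_j(y)-S_j(\bar y)]^{\mathrm T}(y-\bar y)\ge(1+1/h_j)\|y-\bar y\|^2,$$

$$2(y-z)^{\mathrm T}B(y-\bar y)=\|y-z\|_B^2+\|y-\bar y\|_B^2-\|z-\bar y\|_B^2.$$

Add (12) at $\xi=\bar y$ to (11) at $\xi=y$, and substitute these relations. The terms $(\mu-\bar\mu)^{\mathrm T}[v(\bar y)-\ell]$ and $\sum_i\mu_iq_i(z-\bar y)$ are nonnegative. So is $\|y-z\|_B^2-\|y-z\|^2_{M(\bar\mu)}$, by (20). Dropping them leaves

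$$\|y-\bar y\|_B^2+\|y-\bar y\|^2_{M(\bar\mu)}+(1+1/h_j)\|y-\bar y\|^2\le\|z-\bar y\|_B^2+2\Lambda^{-10}.$$

Put $\rho:=2^{r+4}$. By (20),

$$B\preceq16M(\bar\mu)+5\sigma P\preceq\rho\,[M(\bar\mu)+(1+1/h_j)P].$$

Consequently,

$$(1+1/\rho)\|y-\bar y\|_B^2\le\|z-\bar y\|_B^2+2\Lambda^{-10}. \tag{21}$$

By (10) and (17), we have $P\preceq B\preceq6(\Gamma+1)P\preceq2\Lambda P$ and $\|y^j-\bar y\|_B^2\le4\Lambda^2$. Also $\rho\le16\sigma\le8\Lambda$. After at least $12\rho\log_2\Lambda$ steps, (21) therefore gives

$$\|y-\bar y\|^2\le4\Lambda^2\Lambda^{-12}+2\rho\Lambda^{-10}\le17\Lambda^{-9}.$$

Two consecutive such points pass the test in Step 2. The round allows $32\rho k\ge12\rho\log_2\Lambda+1$ steps, which proves the claim.

(*Termination.*) By (10) and (17), condition (20) holds whenever $\sigma\ge\Gamma+1$. The initial value of $\sigma$ is at most $1+\Gamma/20$. Thus a point is accepted in some round with $\sigma\le2(\Gamma+1)$, and it is admissible by Lemma 4.2. Let $r_j$ be the index of that round. Since $1/h_0=\Gamma/20$, we have $r_0\le5$.

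(*The count.*) Let $j\ge1$ and $J_j:=J(\ell^{j+1},\ell^j)$. The exact and the accepted triple both satisfy $y=\hat y^j-h_jw$. For this pair the inner product in (14) is nonpositive, so $J(v(\bar y),\ell^{j+1})\le3\eta$.

Applying (15) twice in each direction, through $\mu^{j+1}$, shows that (20) holds whenever $\sigma\ge2J_j+2$. A round that failed must have had a smaller $\sigma$. Hence

$$2^{r_j}\le4+4h_jJ_j.$$

Step $j$ uses at most $2^{r_j+10}k$ subproblems, so it remains to prove that $\sum_jh_jJ_j=O(K)$.

The numbers $h_j\theta_j$ increase with $j$ and are at most $3(K+7)/\Gamma$. Moreover, $h_j\theta_j^2\le20/\Gamma$, and all $V_j$ lie in $[-\Gamma,1]$. Multiplying (18) by $h_j$ and summing by parts gives

$$\sum_{j=1}^{K-1}h_jJ_j\le\frac{3(K+7)}\Gamma(\Gamma+1)+100K=O(K).\qquad\square$$

**Proposition 4.6** (Centring is preserved). *The triple $(x^+,\lambda^+,\alpha^+)$ is centred, and $\psi_{\alpha^+}(x^+,\lambda^+)\le\nu/2$.*

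*Proof.* Let $(y,w,\ell)$ be the last accepted triple, with $\mu$ and $\lambda'$ as in Definition 4.1. Put $\beta:=1+\tau/2$, so that $\lambda^+=\beta\lambda'>0$.

(*The merit function.*) We have $A_K\ge K^3/(6\Gamma)\ge9\Gamma/(2\nu)$, so (17) gives $\|w\|^2\le\nu/4$. By (13),

$$\psi_{\alpha^+}(x^+,\lambda^+)=\beta\psi_\alpha(y,\lambda')\le\beta(\|w\|^2+\eta)\le\nu/2.$$

(*Complementarity.*) Put $s:=-g(x)$, $s':=-g(y)$, $W:=\lambda^{\mathrm T}s$ and $W':=\lambda'^{\mathrm T}s'$. Test $\psi_\alpha(x,\lambda)\le\nu$ at $y$ and $\psi_\alpha(y,\lambda')\le\nu$ at $x$, and add. Monotonicity gives $(\lambda'-\lambda)^{\mathrm T}(s'-s)\ge-2\nu$. Consider the identity

$$[\lambda'-(1-\tau)\lambda]^{\mathrm T}[s'-(1-\tau)s]=\tau W'-\tau(1-\tau)W+(1-\tau)(\lambda'-\lambda)^{\mathrm T}(s'-s).$$

Its left-hand side is at most $\sum_i\chi(\ell_i)[\ell_i-(1-\tau)v_i^0]$, which is at most $4\nu$ by (7) and (9c). Hence $W'\le(1-\tau)W+6\nu/\tau$, and

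$$\beta W'\le(1-\tau/2)W+7\nu/\tau\le14\nu/\tau^2.$$

(*The slacks.*) By (17), $\mu_i\le\Gamma+1<\Lambda$. Thus $\ell_i>2$ and $v_i(y)\ge(1-\tau)\ell_i$. Put

$$\rho_i:=(1-\tau)e_i(\lambda')/e_i,\qquad a_i:=(1-\tau)^3\ell_i\ge3/2.$$

Since $H(\lambda')\succeq(1-\tau)P$, we have $0<\rho_i\le1$. Since $\lambda_i'\ge\mu_i/e_i$, Proposition 2.1 gives

$$\sum_i\rho_i\mu_i\le\nu. \tag{22}$$

The new scaled slacks $v_i^+:=-g_i(y)/e_i(\lambda^+)$ satisfy $(1-\tau)v_i^+\ge a_i/\rho_i$. In particular, $v_i^+\ge1$. As $a_i\ln2\ge1$,

$$c\big((1-\tau)v_i^+\big)\le c(a_i)\,2^{-a_i(1/\rho_i-1)}\le c(a_i)\exp(1-1/\rho_i)\le\rho_ic(a_i).$$

Finally, $a_i\ge(1-3\tau)\min\{\ell_i,3k\}\ge\min\{\ell_i,3k\}-1$, so $c(a_i)\le2(\mu_i+2^{-k})$. By (22),

$$\sum_ic\big((1-\tau)v_i^+\big)\le2\nu+2^{1-k}m\le4\nu.\qquad\square$$

**Theorem 4.7** (Global complexity). *Let $X$ be compact and convex, $F$ continuous and monotone, and the $g_i$ convex quadratic, with $X\cap G\ne\emptyset$. Let $x^0$, $C$ and $\nu$ be as in Section 1, and let $0<\varepsilon\le C$. The two-stage procedure described in the proof finds an $\varepsilon$-solution of (1) after*

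$$O\big(\nu^{1/3}\log^{8/3}(2m)\,\log(2mC/\varepsilon)\big)$$

*subproblems (12). Those of the first stage have one additional scalar variable.*

*Proof.* (*Initial weights.*) We construct $\pi>0$ with $Q_i\preceq H(\pi)$ for all $i$ and $\sum_i\pi_i\le2\nu k$. The construction is a halving argument in the spirit of [CLM15].

Start with $R=\{1,\dots,m\}$. Give weight $2\nu/|R|$ to each index of $R$ and weight zero to the others. By Proposition 2.1, fewer than half of the indices in $R$ have scale greater than one for these weights. Replace $R$ by those indices and repeat. After at most $k$ repetitions $R$ is empty. Let $\pi$ be the sum of the weight vectors used.

(*Stage 1.*) Put $\Omega:=32k^2C$. Consider the problem in the variables $(x,\omega)$ with ground set $X\times[0,\Omega]$, constant mapping $(0,1)$, and constraints $g_i(x)-\omega\le0$. It has the same scales and the same $\nu$ as (1). Start at $(x^0,\Omega)$ with

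$$\lambda:=4k\pi/\Omega,\qquad\alpha:=\nu/(2\Omega).$$

Then $\sum_i\lambda_i\le\nu/(4C)$, and the three centring conditions hold:

- The merit function is at most $\alpha\Omega+2C\sum_i\lambda_i\le\nu$.
- The quantity in (9b) is at most $(\Omega+C)\sum_i\lambda_i\le9\nu k^2$.
- We have $e_i(\lambda)\le\Omega/(4k)$, so $(1-\tau)v_i^0\ge3k$, which implies (9c).

Perform major iterations until $\alpha\ge15\nu/(\tau^2\varepsilon)$, and let $(x,\omega)$ and $\lambda$ be the result. Proposition 2.4, tested at $(\xi,0)$ for some $\xi\in X\cap G$, gives $0\le\omega\le\varepsilon$. Proposition 4.6, with the merit function tested at $(\xi,\omega)$, gives

$$\lambda^{\mathrm T}[g(x)-g(\xi)]\le\nu/2\qquad\forall\xi\in X. \tag{23}$$

(*Stage 2.*) Fix this $\omega$, and consider the problem with mapping $F$, ground set $X$ and constraints $g_i-\omega\le0$. The triple $(x,\lambda,\nu/(2C))$ satisfies (9a) by (23), and it inherits (9b) and (9c) from Stage 1. Again perform major iterations until $\alpha\ge15\nu/(\tau^2\varepsilon)$. The relaxed feasible set contains $X\cap G$, so Proposition 2.4 gives (2).

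Each stage takes $O(k\log(kC/\varepsilon))$ major iterations. By Proposition 4.5, each of these uses $O(kK)=O(\nu^{1/3}k^{5/3})$ subproblems. □

## 5 A lower bound

Let $F=0$, so that (3) asks for a minimizer over $X$ of

$$f(y):=b^{\mathrm T}y+\tfrac12y^{\mathrm T}H(p)y+\varphi\big(g(z)+\nabla g(z)(y-z)\big). \tag{24}$$

We consider deterministic methods that know $g$, a point of $X$ and a ball containing $X$, and that obtain all other information about $X$ from subproblems. A *query* consists of arbitrary $b$, $z$, $p\ge0$, and a convex function $\varphi$ that is finite-valued or polyhedral. The answer is a minimizer of (24) over $X$, together with a corresponding multiplier in $\partial\varphi$, or a report of infeasibility.

The procedure of Theorem 4.7 belongs to this class. In Stage 1, the variable $\omega$ can be minimized out and absorbed in $\varphi$.

Let $|\cdot|$ denote the Euclidean norm. We write $y=(y_1,\dots,y_m)$ with blocks $y_i\in\mathbb R^3$.

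**Theorem 5.1** (The cube root is necessary). *Let $N\ge3$ be an integer, $m=400N^3$, $n=3m$, and $g_i(y)=\frac12|y_i|^2-1$. Consider a method of the above class that makes at most $N-2$ queries. Then there is a polytope $X\subset\{y\mid|y|\le2\sqrt m\}$, containing a point with $\max_ig_i\le-1/2$, together with a starting point and correct answers, such that the output $x$ satisfies $x\notin X$ or $\max_ig_i(x)\ge1$.*

*Proof.* We build $X$ while answering the queries, following the resisting-oracle technique of [NeY83]. There are $N$ steps. Step 1 is a fictitious query with $\varphi=0$, whose answer serves as the starting point. Steps $2,\dots,N-1$ are the method's queries, padded if necessary. Step $N$ is a fictitious query with $b=x$, $H(p)=I$ and $\varphi=0$.

Step $j$ defines vectors $d^j,s^j,\gamma^j$ and an index $i_j$. With $D^0:=0$, put

$$D^j:=D^{j-1}+d^j,\qquad y^j:=D^{j-1}+\tfrac12d^j+s^j,\qquad X_j:=\operatorname{conv}\{y^1,\dots,y^j,D^j\}.$$

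(*The new directions.*) Let $(b,z,p,\varphi)$ be the $j$th query, and write $H=H(p)$. For each $i$, choose a unit vector $u_i\in\mathbb R^3$ orthogonal to $z_i$ and to $D_i^{j-1}$. Identify $t\in\mathbb R^m$ with $(t_1u_1,\dots,t_mu_m)$. Adding such a vector to $y$ does not change the linearized constraints.

Let $E\subset\mathbb R^m$ consist of the vectors orthogonal to $b$ and to $Hd^l$, $Hs^l$ and $\gamma^l$ for all $l<j$. Its codimension is at most $3N-2$. Let $\bar p$ be the $(m/2)$th smallest of the $p_i$.

Take $d^j$ to be a vertex of $E\cap[-N^{-1/2},N^{-1/2}]^m$. At least $m-3N$ of its coordinates have modulus $N^{-1/2}$. Hence

$$(d^j)^{\mathrm T}Hd^j\ge\bar p\,(m/2-3N)/N\ge100N^2\bar p.$$

Next choose a set $I$ of $m/4$ indices with $p_i\le\bar p$, avoiding $i_1,\dots,i_{j-1}$. The vectors of $E$ that are supported on $I$ and orthogonal to $Hd^j$ form a subspace of $\mathbb R^I$ of codimension at most $3N$. Its orthogonal projector has a diagonal entry of at least $1-3N/(m/4)=1-3/(100N^2)$. Let $i_j$ be the index of this entry, and scale the corresponding column to a vector $s^j$ of length $5N$. Then

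$$\sum_{i\ne i_j}|s^j_i|^2\le\tfrac34,\qquad|s^j_{i_j}|\ge4N,\qquad(s^j)^{\mathrm T}Hs^j\le25N^2\bar p\le\tfrac14(d^j)^{\mathrm T}Hd^j. \tag{25}$$

(*The answer.*) Consider a point of $X_j$ with weights $T-a$ on $y^j$ and $a$ on $D^j$. Keep $T$ and the other weights fixed. By the orthogonality conditions, the only part of (24) that depends on $a$ is

$$\tfrac18(T+a)^2(d^j)^{\mathrm T}Hd^j+\tfrac12(T-a)^2(s^j)^{\mathrm T}Hs^j.$$

By (25), this is minimized over $[0,T]$ at $a=0$.

If $f$ is finite somewhere on $X_j$, it therefore has a minimizer $\tilde y$ over $X_j$ that lies in $\operatorname{conv}\{y^1,\dots,y^j\}$. Choose $\gamma^j\in\partial f(\tilde y)$ with $(\gamma^j)^{\mathrm T}(y-\tilde y)\ge0$ on $X_j$. Return $\tilde y$ and the multiplier associated with $\gamma^j$. Otherwise, report infeasibility, and let $\gamma^j$ strictly separate $X_j$ from the polyhedron $\operatorname{dom}f$, taking $\gamma^j=0$ if this is empty.

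(*Consistency.*) Let $X:=X_N$. The points $y^l$ with $l>j$, and the point $D^N$, differ from $D^j\in X_j$ by vectors orthogonal to $\gamma^j$. Each optimality or separation inequality thus extends from $X_j$ to $X$. Since the returned points lie in $X$, all answers are correct for $X$.

The choice of the $u_i$ gives $|D_i^j|^2\le j/N$. Hence $\max_ig_i(D^N)\le-1/2$, and every block of $D^{j-1}+\frac12d^j$ has length at most one. All points of $X$ have length at most $\sqrt m+5N\le2\sqrt m$.

(*The output.*) Suppose that $x\in X$. The vector $d^N\neq0$ is orthogonal to $x$, to all $s^l$, and to all earlier $d^l$. It follows that $x$ has weight zero on $y^N$ and $D^N$. Some $y^j$ then has weight at least $1/N$.

In block $i_j$, the vector $s^j$ contributes a length of at least 4. The other vectors $s^l$ together contribute at most 1, and the remaining parts of the vertices contribute at most 1. Thus $|x_{i_j}|\ge2$ and $g_{i_j}(x)\ge1$. □

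Repeating constraints and adding unused variables gives a lower bound of order $\min\{m,n\}^{1/3}$ for all sufficiently large $m$ and $n$. In these examples one may take $C=O(m)$. At accuracy $\varepsilon=1/2$, the two bounds therefore agree up to powers of $\log m$.

## 6 Two applications

### 6.1 Quadratically constrained programs and affine problems

Let $X$ be a polytope and $F$ affine and monotone. By Remark 3.1, every subproblem is an affine monotone variational inequality over a polyhedron. If $F=\nabla f$ for a convex quadratic $f$, every subproblem is a convex quadratic program, and (2) implies $f(x)\le\min_{X\cap G}f+\varepsilon$.

A feasible convex quadratically constrained program on a polytope, with $m$ polynomial in $n$, is thus solved by $n^{1/3}$ quadratic programs per digit, up to logarithmic factors. By (4), $n$ may be replaced by the number of variables that enter the constraints nonlinearly. It may also be replaced by the number of distinct Hessians, counted up to scaling. For an intersection of Euclidean balls, $\nu=1$ and the whole bound (5) is polylogarithmic.

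### 6.2 Constraints with varying curvature

An outer iteration with quadratic models of the constraints (cf. [FLT03]) extends the result beyond quadratic functions. Accuracy is now measured by the dual gap function, which is weaker than the measure in (2).

**Corollary 6.1** (Relatively well-conditioned constraints). *Let $X$ and $F$ be as before, with $X\cap G\neq\emptyset$. Let the $g_i$ be twice continuously differentiable, with $Q_i\preceq\nabla^2g_i\preceq\kappa Q_i$ on $X$ for known nonzero $Q_i\succeq0$ and $\kappa\ge1$. Define $\nu$ by (4). Let $C$ also bound $|g_i(x)+\nabla g_i(x)^{\mathrm T}(\xi-x)|$ on $X\times X$, and let $0<\varepsilon\le C$. Then*

$$O\big(\kappa\,\nu^{1/3}\log^{8/3}(2m)\log^2(2mC/\varepsilon)\big)$$

*subproblems (12), formed for quadratic models of the constraints, produce $x\in X$ with $\max_ig_i(x)\le\varepsilon$ and $F(\xi)^{\mathrm T}(x-\xi)\le\varepsilon$ for all $\xi\in X\cap G$.*

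*Proof.* At the current $x\in X$, put

$$\tilde g_i(y):=g_i(x)+\nabla g_i(x)^{\mathrm T}(y-x)+\tfrac12(y-x)^{\mathrm T}Q_i(y-x).$$

Then $-C\le\tilde g_i\le g_i\le C$ on $X$, so the feasible set of the model contains $X\cap G$. Compute an $(\varepsilon/2)$-solution $y$ of the model by Theorem 4.7, and set $x^+:=x+(y-x)/\kappa$. The upper bound on the Hessians gives

$$g_i(x^+)\le(1-1/\kappa)g_i(x)+\tilde g_i(y)/\kappa\le(1-1/\kappa)g_i(x)+\varepsilon/(2\kappa).$$

For $\xi\in X\cap G$, monotonicity gives $F(\xi)^{\mathrm T}(y-\xi)\le\varepsilon/2$. The affine function $F(\xi)^{\mathrm T}(\cdot-\xi)$ therefore obeys the same recursion. Hence $\lceil\kappa\ln(2C/\varepsilon)\rceil$ repetitions suffice. □

If each constraint is strongly convex with condition number at most $\kappa$, the $Q_i$ can be taken to be multiples of the identity. Then $\nu=1$, and the bound does not depend on the dimension.

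## 7 Observations and final remarks

The method meets the two aims of [Pat] for the problems considered here: it needs no modulus of strong monotonicity and no estimate of optimal multipliers. Our analysis does not use the convergence theorem of that paper, which fails as printed at infeasible points. To see this, take $X=[-1,1]$, $F=0$, $g(x)=x$, $x^0=1$, and the projection variant with regularizing term $\frac12(y-x)^2$. The gap function then equals $-1/(2\alpha)$, while the threshold for a null step is positive. Every iteration is a null step, and the iterate remains infeasible. In the present method, feasibility is controlled by (9c).

Our bounds count subproblems, and a nonlinear $F$ is kept in each of them. They make no claim about the cost of solving a subproblem, and they do not improve the number of linear systems needed by interior point methods. The numerical constants were chosen to make the proofs easy to check.

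The lower bound concerns deterministic methods at constant accuracy. It does not show that the factors $\nu^{1/3}$ and $\log(1/\varepsilon)$ must multiply. We also leave open whether Theorem 4.7 extends to general second-order cone constraints, whose curvature varies along the cone.
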